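# Optimal Initial Data for the Nonlocal Greenshields Model with Exponential Kernel: The Sharp Singular Limit Rate for Smooth Shock-Free Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast optimal initial data of a nonlocal conservation law approach those of the local law as the nonlocal reach $\eta$ tends to zero. The velocity is $V(q)=1-q$, the kernel is exponential, and the cost is $L^2$ tracking of the nonlocal term at the final time. The controls have total variation at most $M$, where $M$ exceeds a fixed constant. For $C^2$ targets with values in $(0,1)$ that satisfy Oleĭnik's condition strictly, the $L^1$ error of every optimizer on an interior interval is at most $C\min\{1,M\sqrt{\eta/\log(1/\eta)}\}$. For such targets of class $C^k$, $2\le k<\infty$, we prove a matching lower bound. It holds for every small $\eta$ in the worst case, and along a subsequence for a generic fixed target. Strong convergence for all these targets therefore holds if and only if $M=o(\sqrt{\log(1/\eta)/\eta})$. On a ring road with fixed $M$, the exponent $1/2$ remains sharp for smooth uniformly concave fluxes and bounded convex kernels with finite first moment.

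**Keywords.** nonlocal conservation laws, optimal control, singular limit, convergence rate, lower bound

**MSC codes.** 49J20, 49K40, 35L65

## 1. Introduction

The nonlocal traffic model
$$
\partial_tq+\partial_x\big(qV(W)\big)=0,\qquad W(t,x)=\frac1\eta\int_x^\infty\gamma\Big(\frac{y-x}{\eta}\Big)q(t,y)\,dy,\qquad q(0,\cdot)=u, \tag{1.1}
$$
is well posed without an entropy condition [10]. As $\eta\to0$, it approximates the entropy solution of
$$
\partial_tq+\partial_xf(q)=0,\qquad f(q)=qV(q). \tag{1.2}
$$
This is known for exponential kernels [1, 3] and, with an error $O(\sqrt\eta)$ in $W$ for data of bounded variation, for convex kernels [5]. More recent work treats data that are merely bounded [4, 11].

It is therefore natural to approximate control problems for (1.2) by control problems for (1.1). Friedrich, Herty, and Nocita [7] and Keimer, Pflug, and Rodestock [12] justified this. Under uniform compactness assumptions, such as a total variation bound on the initial data, accumulation points of nonlocal optimizers are local optimizers. Two questions are left open in [12, Section 5]: how fast do the optimizers converge, and can the total variation bound be dropped? Error estimates for solutions, such as those in [5, 11], do not answer them, because recovering a control from a final state is an ill-posed problem.

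We study both questions for $V(q)=1-q$ and $\gamma(y)=e^{-y}$, the model used in the computations of [12]. We minimize $\|W(T,\cdot)-q_d\|_{L^2(I)}^2$ subject to $0\le u\le1$ and $|u|_{TV}\le M$. The target is at least $C^2$, avoids the values $0$ and $1$, and is reached by a classical solution of (1.2). The error is measured in $L^1$ on an interior interval, where the local optimizer is unique. For all sufficiently large $M$, the worst-case error of the optimizers has the exact order
$$
\min\{1,M\ell(\eta)\},\qquad \ell(\eta):=\sqrt{\frac{\eta}{\log(1/\eta)}}
$$
(Theorems 3.3 and 4.3). The optimal final states, in contrast, converge with order $\eta$.

The lower bounds apply to *every* optimizer, and additional smoothness does not remove them. For fixed $M$, any prescribed rate $o(\ell)$ fails for a generic $C^\infty$ target. For $M=\infty$, strong convergence itself fails for a generic $C^\infty$ target (Theorem 4.4 and Corollary 4.5). Section 5 treats general smooth uniformly concave fluxes and convex kernels on a ring road, where our upper and lower bounds differ by a factor $\log(1/\eta)$.

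The sharp result rests on an exact linearization. In mass coordinates, the model is the ion exchange equation that Thomas [13] linearized by a transformation of Cole–Hopf type. We derive the required formulas directly. For the upper bound, we reduce the problem to a local Gaussian deconvolution and use the classical frequency cutoff for the backward heat equation (see [9]). For the lower bound, we hide oscillations of wavelength comparable to $\ell$ in an exactly reachable target.

## 2. The control problem and a solution formula

In Sections 2–4, we take $V(q)=1-q$ and $\gamma(y)=e^{-y}$.

**Assumption 2.1** (domains, controls, and targets). Fix $T>0$, $\delta\in(0,\frac12)$, and a bounded interval $I=(x_-,x_+)$ with $|I|>2T$. Fix also a compact interval $K\subset(x_-+T,x_+-T)$ of positive length. Let $\Omega_0\subset\Omega_1\subset\Omega$ be the closed neighborhoods of $I$ with radii $T+3$, $5T+3$, and $6T+3$. Set $M_0:=8+4|\Omega|/\delta$. For $M\in[M_0,\infty]$ and $k\in\{2,3,\dots,\infty\}$, define
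$$
\begin{aligned}
\mathcal Q_M&:=\{u\in L^1(\mathbb R):\ 0\le u\le1,\ \operatorname{supp}u\subset\Omega,\ |u|_{TV(\mathbb R)}\le M\},\\
\mathcal D^k&:=\{q_d\in C^k(\Omega):\ \delta<q_d<1-\delta,\ 1+2Tq_d'>\delta,\ |q_d'|<1/\delta,\ |q_d''|<1/\delta\}.
\end{aligned}
$$

For $0\le u\le1$, problem (1.1) has a unique weak solution, and $0\le q\le1$. The term $W$ is Lipschitz, and $q(t,\cdot)$ is the push-forward of $u$ under the flow $\partial_t\xi=V(W(t,\xi))$, $\xi(0,y)=y$; see [10] and [12, Theorem 2.4]. We write $S_\eta u:=W(T,\cdot)$. If $Q$ is a primitive of $u$, then $Q^T(\xi(T,y)):=Q(y)$ defines a primitive of $q(T,\cdot)$. The exponential kernel gives
$$
q=W-\eta\,\partial_xW, \tag{2.1}
$$
so $S_\eta u$ is $1/\eta$-Lipschitz.

**Definition 2.2** (the problem and the error). For $q_d\in\mathcal D^2$, consider
$$
\min_{u\in\mathcal Q_M}\|S_\eta u-q_d\|^2_{L^2(I)}. \tag{2.2}
$$
Define $u^*$ on $\Omega_1$ by $u^*(x-T+2Tq_d(x))=q_d(x)$, and set $u^*=0$ elsewhere. We denote by $\underline e(q_d,\eta,M)$ and $\overline e(q_d,\eta,M)$ the infimum and supremum of $\|u-u^*\|_{L^1(K)}$ over all optimizers $u$ of (2.2).

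**Remark 2.3** (the local problem). We have $|u^*|_{TV}\le M_0/4$. The entropy solution with datum $u^*$ equals $q_d$ on $I$ at time $T$, so $u^*$ is a local optimizer with zero cost. It depends Lipschitz continuously on $q_d$ in the supremum norm.

Every local optimizer agrees with $u^*$ on $K$. Indeed, by the Hopf–Lax formula, a primitive of its final state is $\max_z\{Q(z)-(z-x+T)^2/(4T)\}$. If this function has derivative $q_d(x)$ on $I$, the maximizer is $z=x-T+2Tq_d(x)$. This determines $Q$ on $K$ up to a constant. See [6] for the general theory.

We write $L:=\log(1/\eta)$ and $r:=\eta^{2/5}$. Unless stated otherwise, constants and the required smallness of $\eta$ depend only on $T,\delta,I,K$. A quantity is *negligible* if it is $O(\eta^N)$ for every $N$.

For $s\ge0$, let
$$
B_t(s):=\sum_{n\ge0}\frac{(ts)^n}{(n!)^2\eta^{2n}},\qquad B(s):=B_T(s)=\mathrm I_0\big(2\sqrt{Ts}/\eta\big),
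$$
and put $B(s):=0$ for $s<0$. We use standard facts about Bessel functions [14]. First, $\mathrm I_0(x)\le e^x$, and $\sqrt{2\pi x}\,e^{-x}\mathrm I_0(x)$ has an asymptotic expansion in powers of $1/x$ with leading term $1$. Second, the product formula over the zeros of $\mathrm J_0$ shows that $B$ is log-concave on $[0,\infty)$. Third, $|2\mathrm J_1(x)/x|\le1$ gives $|B_{-T}'|\le T/\eta^2$.

**Lemma 2.4** (solution formula). *Let $u\in\mathcal Q_\infty$ have primitive $Q$, and set $\psi(t,y):=e^{(t-\xi(t,y))/\eta}$. Then*
$$
\psi(T,y)=\frac1\eta\int_y^\infty B\big(Q(z)-Q(y)\big)e^{-z/\eta}\,dz, \tag{2.3}
$$
$$
(S_\eta u)(\xi(T,y))\,\psi(T,y)=\frac1\eta\int_y^\infty B\big(Q(z)-Q(y)\big)e^{-z/\eta}u(z)\,dz, \tag{2.4}
$$
$$
e^{-y/\eta}=\psi(T,y)+\int_y^\infty B_{-T}'\big(Q(z)-Q(y)\big)\psi(T,z)u(z)\,dz. \tag{2.5}
$$

*Proof.* The operator $A\phi(y):=\int_y^\infty\phi u\,dz$ is bounded on $C_b([y_0,\infty))$ for every $y_0$. The push-forward property gives $W(t,\xi)=A\psi/(\eta\psi)$. Hence $\partial_t\psi=W\psi/\eta=A\psi/\eta^2$, and $\psi(t)=e^{tA/\eta^2}\psi(0)$. Since
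$$
A^n\phi(y)=\int_y^\infty\frac{(Q(z)-Q(y))^{n-1}}{(n-1)!}\,\phi(z)u(z)\,dz,
$$
summation gives
$$
e^{tA/\eta^2}\phi=\phi+\int_y^\infty B_t'(Q(z)-Q(y))\,\phi u\,dz,\qquad Ae^{tA/\eta^2}\phi=\int_y^\infty B_t(Q(z)-Q(y))\,\phi u\,dz.
$$
The first identity yields (2.3) after an integration by parts, and (2.5) with $t=-T$. The second yields (2.4). ∎

By (2.3), (2.4), and the Lipschitz bound, weak-$*$ convergence $u_n\to u$ in $\mathcal Q_\infty$ implies $S_\eta u_n\to S_\eta u$ locally uniformly. Since $\mathcal Q_M$ is weak-$*$ compact, (2.2) has optimizers. The next lemma replaces uniqueness when the target is reached exactly.

**Lemma 2.5** (almost uniqueness). *If $u,v\in\mathcal Q_\infty$ and $S_\eta u=S_\eta v$ on $I$, then $|\int_{y_1}^{y_2}(u-v)\,dz|\le2e^{-c/\eta}$ for all $y_1,y_2\in K$.*

*Proof.* By (2.1), the final densities agree on $I$. Choose primitives with $Q_u^T=Q_v^T$ on $I$. For $y\in K$, the point $x=\xi_u(T,y)$ lies in $[y,y+T]\subset I$. Write $x=\xi_v(T,y')$. After a change of variables, (2.5) reads
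$$
e^{-y/\eta}=e^{(T-x)/\eta}+\int_x^\infty B'_{-T}\big(Q_u^T(x')-Q_u^T(x)\big)e^{(T-x')/\eta}q_u(T,x')\,dx',
$$
and likewise for $v$ and $y'$. The integrands agree for $x'<x_+$. Therefore
$$
|1-e^{(y-y')/\eta}|\le 2T\eta^{-1}e^{(y+T-x_+)/\eta},
$$
which gives $|y-y'|\le e^{-c/\eta}$. Since $Q_u(y)=Q_v(y')$, we obtain $|Q_u(y)-Q_v(y)|\le e^{-c/\eta}$. ∎

We next describe the integrand of (2.3) for $u^*$. Let $Q^*$ be a primitive of $u^*$. For $a\in\Omega_0$, set
$$
X^*(a):=a+T-2Tu^*(a),\qquad m(a):=Q^*(a)-Tu^*(a)^2,\qquad \beta(a)^2:=\frac{2Tu^*(a)}{X^{*\prime}(a)}.
$$
Thus $X^*(a)$ is the endpoint of the local characteristic from $a$. We have $c\le X^{*\prime}\le1/\delta$, $\beta^2\ge2T\delta^2$, and
$$
m'=q_d(X^*)\,X^{*\prime}. \tag{2.6}
$$
Define
$$
\kappa(a,b):=\eta^{-1}B\big(Q^*(b)-m(a)\big)\,e^{(X^*(a)-T-b)/\eta}.
$$

**Lemma 2.6** (Gaussian form of the kernel). *Let $a\in\Omega_0$ and $\tau=b-a$. Then $\kappa(a,b)=0$ for $\tau\le-2T$, and*
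$$
\kappa(a,b)\le\eta^{-1}\exp\Big(-\frac{c\tau^2}{\eta(1+|\tau|)}\Big)\quad\text{for all }b. \tag{2.7}
$$
*For $|\tau|\le8r$,*
$$
\kappa(a,b)=\frac{e^{-\tau^2/(2\beta(a)^2\eta)}}{\sqrt{4\pi Tu^*(a)\eta}}\Big(1+O\big(\eta+|\tau|+|\tau|^3/\eta\big)\Big). \tag{2.8}
$$

*Proof.* Put $\rho=u^*(a)$. For $b\ne a$, we have $2T(u^*(b)-\rho)/\tau\le1-c$. On $\Omega_1$ this follows from $1-2Tu^{*\prime}\ge c$, and outside $\Omega_1$ from $|\tau|\ge4T$. Consequently,
$$
D:=(\tau+2T\rho)^2-4T\big(Q^*(b)-m(a)\big)=\tau^2-4T\int_a^b(u^*-\rho)\,dz\ \ge\ c\tau^2 .
$$
In particular, $Q^*(b)<m(a)$ at $\tau=-2T\rho$, and hence for all smaller $\tau$. Where $\kappa>0$, we get $\kappa\le\eta^{-1}e^{-F/\eta}$ with
$$
F:=\tau+2T\rho-2\sqrt{T(Q^*(b)-m(a))}=\frac{D}{\tau+2T\rho+2\sqrt{T(Q^*(b)-m(a))}}\ge\frac{c\tau^2}{1+|\tau|}.
$$
This proves (2.7). The same formula gives $F=\tau^2/(2\beta(a)^2)+O(|\tau|^3)$. Together with the asymptotics of $\mathrm I_0$, this proves (2.8). ∎

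## 3. Upper bound for the optimizers

We first estimate the cost of the local optimizer.

**Lemma 3.1** (residual of $u^*$). *For $q_d\in\mathcal D^2$, we have $\|S_\eta u^*-q_d\|_{L^\infty(I)}\le C\eta$.*

*Proof.* For $a\in\Omega_0$, let $y(a)\in(a-2T,a)$ solve $Q^*(y)=m(a)$. Lemma 2.6 and the symmetry of the Gaussian give
$$
c\le\int\kappa(a,b)\,db\le C,\qquad \int\big(u^*(b)-u^*(a)\big)\kappa(a,b)\,db=O(\eta).
$$
By (2.3), $\xi(T,y(a))=X^*(a)+O(\eta)$. By (2.4), the value of $S_\eta u^*$ at this point is $u^*(a)+O(\eta)=q_d(X^*(a))+O(\eta)$. These points depend continuously on $a$ and cover $I$. ∎

The main estimate concerns any control with a residual of this size. The control may contain vacuum and large jumps.

**Theorem 3.2** (backward stability). *Let $q_d\in\mathcal D^2$ and $u\in\mathcal Q_\infty$ satisfy $\|S_\eta u-q_d\|_{L^2(I)}\le C_0\eta$. Then, for small $\eta$,*
$$
\|u-u^*\|_{L^1(K)}\le C\,\ell(\eta)\,(1+|u|_{TV}).
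$$
*The constants may also depend on $C_0$.*

*Proof.* We may assume $|u|_{TV}<\infty$. Fix $z_0\in K$. We estimate $v:=u-u^*$ at $z_0$, with constants independent of $z_0$.

*Step 1: the final state.* The residual is $2/\eta$-Lipschitz, so its supremum on $I$ is $O(\eta^{1/3})$. By (2.1) and the Cauchy–Schwarz inequality, the integral of $q(T,\cdot)-q_d$ over a subinterval of $I$ of length $O(r)$ is
$$
O(\eta r^{1/2}+\eta^{4/3}+\eta r)=O(\eta^{6/5}).
$$
Normalize $Q$ by $Q^T(X^*(z_0))=m(z_0)$. By (2.6), $Q^T(X^*(a))=m(a)+O(\eta^{6/5})$ for $|a-z_0|\le5r$. For $|a-z_0|\le4r$, the first point where $Q^T=m(a)$ is therefore $X^*(a)+O(\eta^{6/5})$. Applying (2.3) to the characteristic that ends there gives
$$
\int_{\mathbb R}\pi_a\,dz=1+O(\eta^{1/5}),\qquad \pi_a(z):=\eta^{-1}B\big(Q(z)-m(a)\big)e^{(X^*(a)-T-z)/\eta}. \tag{3.1}
$$

*Step 2: localization.* Let $a_\pm:=z_0\pm3r$ and $E:=\{z:Q^*(a_-)\le Q(z)\le Q^*(a_+)\}$. Suppose that $|a-z_0|\le r$. By log-concavity, $B(n-m(a))/B(n-m(a_+))$ is nonincreasing for $n\ge m(a_+)$. Likewise, $B(n-m(a))/B(n-m(a_-))$ is nondecreasing for $n\ge m(a)$. It follows that
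$$
\pi_a(z)\le\frac{\kappa(a,a_\pm)}{\kappa(a_\pm,a_\pm)}\,\pi_{a_\pm}(z),
$$
with the upper sign if $Q(z)>Q^*(a_+)$ and the lower sign if $Q(z)<Q^*(a_-)$. By Lemma 2.6 and (3.1), the integral of $\pi_a$ outside $E$ is negligible.

On the interval $E$, define $b(z)\in[a_-,a_+]$ and $g(z)$ by
$$
Q^*(b(z))=Q(z),\qquad g(z):=e^{(b(z)-z)/\eta}.
$$
Then $\pi_a(z)=\kappa(a,b(z))g(z)$ on $E$, and
$$
\eta g'=\frac{u(z)-u^*(b(z))}{u^*(b(z))}\,g. \tag{3.2}
$$
Let $G$ be the centered Gaussian density with variance $\sigma^2:=\beta(z_0)^2\eta$, and let $\alpha:=X^{*\prime}(z_0)^{-1/2}$. We freeze the coefficients in (2.8) at $z_0$. Since $r^3/\eta=\eta^{1/5}$, this gives $\kappa(a,b)=\alpha G(a-b)(1+O(\eta^{1/5}))$ whenever $a$ and $b$ are within $4r$ of $z_0$. Hence
$$
\alpha\int_EG(a-b(z))\,g(z)\,dz=1+O(\eta^{1/5})\qquad\text{for }|a-z_0|\le r, \tag{3.3}
$$
and the left-hand side is at most $2$ for $|a-z_0|\le4r$.

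*Step 3: reduction to a convolution.* Integrating the last bound in $a$ gives $\int_Eg\le Cr$. The function $Q$ is $1$-Lipschitz and takes the value $m(z_0)<Q^*(a_-)$, so $E$ has length at least $6\delta r$. Since $|(\log g)'|\le C/\eta$, we conclude that $g\le Cr/\eta\le1/\eta$.

Where $g\ge1$, we thus have $g|\log g|\le Lg$. Where $g<1$, we have $z>a_-$ and $g|\log g|\le\sqrt g\le\min\{1,e^{(a_+-z)/(2\eta)}\}$. Therefore
$$
\int_E|b(z)-z|\,g\,dz=\eta\int_Eg|\log g|\,dz\le C\eta Lr. \tag{3.4}
$$
As $\|G'\|_\infty\le C/\eta$, we may replace $b(z)$ by $z$ in (3.3). The nonnegative function $\nu:=\alpha g\mathbf 1_E$ then satisfies
$$
\|\nu\|_{L^1}\le1,\qquad (G*\nu)(a)=1+O(\eta^{1/5})\quad\text{for }|a-z_0|\le r. \tag{3.5}
$$

*Step 4: deconvolution.* Fix a Schwartz function $\chi\ge0$ with $\int\chi=1$, $\chi>0$ on $[-1,1]$, and $\operatorname{supp}\hat\chi\subset[-1,1]$. Set
$$
\Lambda:=\sqrt{L/10},\qquad h:=\sigma/\Lambda,
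$$
so that $c\ell\le h\le C\ell$. For $\theta\in\{\chi,\chi'\}$, write $\theta_h:=h^{-1}\theta(\cdot/h)$. Then $\theta_h=G*\zeta$, where $\hat\zeta(w/h)=e^{\Lambda^2w^2/2}\hat\theta(w)$. The $C^N$ norm of the last expression is at most $C_Ne^{\Lambda^2}=C_N\eta^{-1/10}$. Hence
$$
|\zeta(z)|\le C_N\eta^{-1/10}h^{-1}(1+|z|/h)^{-N}.
$$
Combine this with (3.5), the global bound $G*\nu\le C\eta^{-1/2}$, and $h/r\le\eta^{1/10}$. We obtain
$$
(\theta_h*\nu)(a)-\int\theta=\big(\zeta*(G*\nu-1)\big)(a)=O(\eta^{1/10})\quad\text{for }|a-z_0|\le r/2. \tag{3.6}
$$
In particular, $\int_{a-h}^{a+h}\nu\le Ch$ for these $a$.

*Step 5: return to the control.* Consider on $E$ the positive measure
$$
d\mu:=\frac{\chi_h(z_0-z)\,\nu(z)}{u^*(b(z))}\,dz.
$$
By (3.6), its mass is at least $1/2$. Moreover,
$$
\mu\big(\{(j-1)h\le|z-z_0|\le jh\}\big)\le Cj^{-3}\qquad\text{for all }j\ge1. \tag{3.7}
$$
This follows from the decay of $\chi$, using the local mass bound if $jh\le r/2$ and $\|\nu\|_{L^1}\le1$ otherwise.

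Multiply (3.2) by $\alpha\chi_h(z_0-z)$ and integrate by parts over $E$. At a finite endpoint of $E$, we have $|b(z)-z_0|=3r$. Then either $|z-z_0|\ge r$, or $|b(z)-z|\ge2r$. Because $g\le1/\eta$, the second case forces $g\le e^{-2r/\eta}$. In both cases the boundary term is negligible. Now (3.6) with $\theta=\chi'$ yields
$$
\int\big(u(z)-u^*(b(z))\big)\,d\mu=O(\eta^{11/10}/h)=O(\ell).
$$
By (3.4), replacing $u^*(b(z))$ with $u^*(z)$ changes this integral by $O(\eta Lr/h)=O(\ell)$. Thus $\int v\,d\mu=O(\ell)$. For the right-continuous representative of $v$, (3.7) gives
$$
|v(z_0)|\le C\ell+2\int|v(z)-v(z_0)|\,d\mu\le C\ell+C\sum_{j\ge1}j^{-3}\,|Dv|\big([z_0-jh,z_0+jh]\big).
$$
The integral of the last sum over $z_0\in K$ is at most $Ch|v|_{TV}$. This proves the claim. ∎

**Theorem 3.3** (rate of convergence of the optimizers). *Under Assumption 2.1, there are $C,\eta_0>0$ such that*
$$
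\overline e(q_d,\eta,M)\le C\min\{1,M\ell(\eta)\}
$$
*for all $q_d\in\mathcal D^2$, $M\in[M_0,\infty]$, and $\eta<\eta_0$.*

*Proof.* Since $u^*\in\mathcal Q_M$, Lemma 3.1 shows that every optimizer has an $L^2$ residual of at most $C\eta$. Apply Theorem 3.2 and the trivial bound $\overline e\le|K|$. ∎

## 4. Lower bounds and the total variation threshold

Let $q_d\in\mathcal D^\infty$. For a period $p>0$ and an amplitude $\varepsilon\in(0,\delta]$, set
$$
Z(b):=b+\frac{\varepsilon p}{2\pi}\sin\frac{2\pi b}{p}+b_0,\qquad P(b):=e^{(b-Z(b))/\eta}Z'(b).
$$
We choose $b_0$ so that the positive $p$-periodic function $P$ has mean $1$. Since $Z'$ also has mean $1$, the function $b-Z(b)$ vanishes somewhere, and hence $|b-Z(b)|\le p$. Define the control $u=Q'$ by
$$
Q(Z(b))=Q^*(b),\qquad\text{that is,}\qquad u(Z(b))=\frac{u^*(b)}{1+\varepsilon\cos(2\pi b/p)}. \tag{4.1}
$$
For $p\le T$, we have $u\in\mathcal Q_\infty$ and
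$$
|u|_{TV}\le M_0/2+8\pi|\Omega|\varepsilon/p. \tag{4.2}
$$
The next lemma shows that the flow erases this oscillation, even if its amplitude is not small.

**Lemma 4.1** (damping of the oscillation). *Let $2\le k<\infty$ and $c_k:=\pi\delta\sqrt{T/(2k+2)}$. If $\eta\le p\le c_k\ell(\eta)$ and $\eta$ is small, then $S_\eta u$ is smooth on $\bar I+[-1,1]$, and*
$$
\|S_\eta u-q_d\|_{C^k(\bar I+[-1,1])}\le C\eta .
$$
*The constants may depend on $q_d$ and $k$, but not on $p$ or $\varepsilon$.*

*Proof.* For $a\in\Omega_0$, let $X(a)$ be the point with $Q^T(X(a))=m(a)$. Substituting $z=Z(b)$ in (2.3) gives
$$
H(a):=e^{(X^*(a)-X(a))/\eta}=\int\kappa(a,b)P(b)\,db.
$$
We show that $H$ is bounded in $C^{k+1}(\Omega_0)$ and bounded away from zero. Note that $|P^{(j)}|\le C_j\eta^{-j}P$. As $P$ has mean $1$, this also implies $P\le C/\eta$.

Put $N:=4(k+1)$. By (2.7), the region $|b-a|>r$ contributes negligibly to $H$. In the remaining region, write $b=a+\sqrt\eta\,s$, so that $\sqrt\eta(1+|s|)^3\le8\eta^{1/5}$. Since $u^*$ is smooth on $\Omega_1$, the Taylor and Bessel expansions leading to (2.8) can be continued to any order:
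$$
\sqrt\eta\,\kappa(a,a+\sqrt\eta s)=e^{-s^2/(2\beta(a)^2)}\Big(\sum_{i=0}^{n}\eta^{i/2}\Pi_i(a,s)+O(\eta^{N+1})\Big).
$$
Here $n$ depends only on $N$. Each $\Pi_i$ is a polynomial in $s$ whose coefficients are smooth in $a$ and independent of $\eta$, and $\Pi_0=(4\pi Tu^*(a))^{-1/2}$.

We extend the integrals of the polynomial terms to $\mathbb R$, with negligible error, and expand $P$ in its Fourier series. Its constant coefficient is $1$, and all other coefficients have modulus at most $1$ because $P>0$. In the variable $s$, the $j$th mode has frequency $\omega_j=2\pi j\sqrt\eta/p$. Its contribution is therefore bounded by
$$
Ce^{-\beta(a)^2\omega_j^2/4}\le C\exp\big(-2\pi^2T\delta^2j^2L/c_k^2\big)=C\eta^{Nj^2}.
$$
Summing over $j\neq0$, we find
$$
H=\sum_{i=0}^n\eta^{i/2}H_i+R,\qquad \|R\|_{C^0}\le C\eta^N,
$$
where the $H_i$ are smooth and independent of $\eta$, and $H_0=(X^{*\prime})^{-1/2}$. In particular, $c\le H\le C$.

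The power series gives $0\le B^{(j)}\le(T/\eta^2)^jB$ on $[0,\infty)$. Thus $|\partial_a^j\kappa|\le C_j\eta^{-2j}\kappa$ in the interior of the support of $\kappa$. Differentiating $H$ also produces boundary terms at $Q^*(b)=m(a)$. There $a-b\ge T\delta^2$, so these terms are negligible by (2.7) and the bounds on $P^{(j)}$. Hence $H$ is smooth and $\|H\|_{C^j}\le C_j\eta^{-2j}$. By interpolation,
$$
\|R\|_{C^{k+1}}\le C\|R\|_{C^0}^{1/2}\|R\|_{C^{2k+2}}^{1/2}\le C .
$$

It follows that $X=X^*-\eta\log H=X^*+O(\eta)$ in $C^{k+1}(\Omega_0)$. Since $Q^T=m\circ X^{-1}$, (2.6) gives $q(T,\cdot)=q_d+O(\eta)$ in $C^k(\bar I+[-2,2])$. Convolution with the exponential kernel gives the claim, because the contribution from beyond $x_++2$ is negligible on $\bar I+[-1,1]$, together with all its derivatives. ∎

We now use the final state of (4.1) as a new target.

**Lemma 4.2** (nearby targets with distant optimizers). *There is $c_0>0$, depending only on $T,\delta,I,K$, with the following property. Let $q_d\in\mathcal D^\infty$ and $2\le k<\infty$, and let $\eta$ be small in terms of $q_d$ and $k$. For all $M\in[M_0,\infty]$ and $p\in[\eta^{3/4},c_k\ell(\eta)]$, there is $\tilde q_d\in\mathcal D^\infty$, whose definition does not involve $k$, such that*
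$$
\|\tilde q_d-q_d\|_{C^k(\Omega)}\le C(q_d,k)\,\eta,\qquad \underline e(\tilde q_d,\eta,M)>c_0\min\{1,Mp\}.
$$

*Proof.* Take $\varepsilon:=\min\{\delta,Mp/(16\pi|\Omega|)\}$ in (4.1). By (4.2), $u\in\mathcal Q_M$. Fix a smooth cutoff $\phi$ that equals $1$ on $I$ and is supported in $I+(-1,1)$, and set
$$
\tilde q_d:=q_d+\phi\,(S_\eta u-q_d).
$$
Lemma 4.1 gives the first estimate and shows that $\tilde q_d\in\mathcal D^\infty$. For this target, $u$ has zero cost. Every optimizer $v$ therefore satisfies $S_\eta v=S_\eta u$ on $I$.

For $Z(b)\in K$, we have
$$
(Q-Q^*)(Z(b))=Q^*(b)-Q^*(Z(b))=\vartheta(b)\,(b-Z(b)),\qquad \vartheta(b)\in[\delta,1].
$$
Consecutive extrema of $b-Z(b)$ lie on opposite sides of $0$ and differ by $\varepsilon p/\pi$. Thus $K$ contains at least $|K|/p$ nonoverlapping intervals on each of which $|\int(u-u^*)|\ge\delta\varepsilon p/\pi$. Lemma 2.5 transfers this bound to $v$:
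$$
\|v-u^*\|_{L^1(K)}\ge|K|\big(\delta\varepsilon/\pi-2e^{-c/\eta}/p\big).
$$
By Remark 2.3, the local optimizer for $\tilde q_d$ differs from $u^*$ by at most $C(q_d,k)\eta$. Since $\varepsilon\ge c\min\{1,Mp\}\ge c\eta^{3/4}$, both error terms can be absorbed. ∎

**Theorem 4.3** (sharpness for every small $\eta$). *Let Assumption 2.1 hold, and let $2\le k<\infty$. There is $c>0$ such that every nonempty open set $\mathcal U\subset\mathcal D^k$ satisfies*
$$
\sup_{q_d\in\mathcal U}\underline e(q_d,\eta,M)\ge c\min\{1,M\ell(\eta)\}
$$
*for all $M\in[M_0,\infty]$ and all $\eta<\eta_0(\mathcal U)$.*

*Proof.* Choose a smooth element of $\mathcal U$ and apply Lemma 4.2 with $p=c_k\ell(\eta)$. ∎

The targets in this proof are reached with zero cost. The theorem therefore also holds if the velocity is optimized as in [12], provided that $V_d(q)=1-q$ is admissible and $\|V-V_d\|_{L^1}^2$ is added to the cost.

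The same lower bound holds along a subsequence for a target that does not depend on $\eta$. We call a property *generic* if it holds on a dense $G_\delta$ set.

**Theorem 4.4** (sharpness for fixed targets). *Let Assumption 2.1 hold, and let $\eta_n\to0$ and $M_n\in[M_0,\infty]$ be given.*

*(a) If $2\le k<\infty$, then a generic $q_d\in\mathcal D^k$ satisfies*
$$
\limsup_{n\to\infty}\frac{\underline e(q_d,\eta_n,M_n)}{\min\{1,M_n\ell(\eta_n)\}}\ge c_0\min\{1,c_k\}.
$$

*(b) If $0<p_n=o(\ell(\eta_n))$, then a generic $q_d\in\mathcal D^\infty$ satisfies*
$$
\limsup_{n\to\infty}\frac{\underline e(q_d,\eta_n,M_n)}{\min\{1,M_np_n\}}\ge c_0.
$$

*Proof.* For fixed $\eta$ and $M$, the function $\underline e$ is lower semicontinuous under uniform convergence of the target. Indeed, any weak-$*$ limit of optimizers for converging targets is an optimizer for the limit target, by the continuity of $S_\eta$. Moreover, $u^*$ depends continuously on the target, and the $L^1(K)$ norm is weakly lower semicontinuous.

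In case (a), put $p_n:=c_k\ell(\eta_n)$. In case (b), put $k:=\infty$ and replace $p_n$ by $\max\{p_n,\eta_n^{3/4}\}$, which only strengthens the assertion. The sets
$$
\mathcal O_j:=\bigcup_{n\ge j}\big\{q_d\in\mathcal D^k:\ \underline e(q_d,\eta_n,M_n)>c_0\min\{1,M_np_n\}\big\}
$$
are open. By Lemma 4.2, their closures contain $\mathcal D^\infty$, so they are dense. In case (b), this uses that the lemma applies eventually for every finite order of differentiability. As $\mathcal D^k$ is open in the completely metrizable space $C^k(\Omega)$, Baire's theorem shows that $\bigcap_j\mathcal O_j$ is dense. ∎

**Corollary 4.5** (how far the total variation bound can be relaxed). *Let Assumption 2.1 hold, let $2\le k<\infty$, and let $M(\eta)\in[M_0,\infty]$. Then $\overline e(q_d,\eta,M(\eta))\to0$ for every $q_d\in\mathcal D^k$ if and only if*
$$
M(\eta)=o\Big(\sqrt{\log(1/\eta)/\eta}\Big).
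$$
*For $M=\infty$ and generic $q_d\in\mathcal D^\infty$, no choice of optimizers converges to $u^*$ in $L^1(K)$ as $\eta\to0$.*

*Proof.* Sufficiency is Theorem 3.3. For necessity, apply Theorem 4.4(a) along a sequence on which $M\ell$ is bounded away from zero. The last assertion follows from Theorem 4.4(b). ∎

The corollary concerns strong convergence of the controls. It does not exclude their weak convergence, or convergence of the optimal values.

## 5. General velocities and kernels on a ring road

The exponent $1/2$ does not depend on the solution formula. To show this, we compare primitives, as in [11], and use the nonlocal dissipation that also underlies [8]. The term $\eta\log(1/\eta)$ below has a counterpart for viscous Hamilton–Jacobi equations [2].

**Assumption 5.1** (periodic setting). Let $V\in C^\infty([0,1])$ satisfy $f''<0$ on $[0,1]$, which implies $V'<0$. Let $\gamma\ge0$ be bounded, convex, and nonincreasing, with integral $1$ and finite first moment. Fix $T>0$ and $M\in(0,\infty)$. On $\mathbb T=\mathbb R/\mathbb Z$, we minimize $\|S_\eta u-q_d\|_{L^2(\mathbb T)}^2$ subject to $0\le u\le1$ and $|u|_{TV(\mathbb T)}\le M$. We call $q_d$ *regular* if $q_d=q^*(T,\cdot)$ for a smooth solution $q^*:[0,T]\times\mathbb T\to(0,1)$ of (1.2) whose initial datum $u^*$ is admissible.

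**Theorem 5.2** (the exponent $1/2$). *Let Assumption 5.1 hold.*

*(a) For a regular target and small $\eta$, every optimizer satisfies*
$$
\|u-u^*\|_{L^1(\mathbb T)}\le C\sqrt{\eta\log(1/\eta)}.
$$
*The constants depend on the target only through $\|q^*\|_{C^2}$ and the distance of the range of $q^*$ from $\{0,1\}$.*

*(b) Let $\rho\in(0,1)$ and $2\le k<\infty$. There is $c>0$ such that, for every small $\eta$, some regular target with $\|q_d-\rho\|_{C^k}\le\eta$ has a unique optimizer $u$, and $\|u-u^*\|_{L^1(\mathbb T)}\ge c\,\ell(\eta)$.*

*Proof.* Write $\Gamma_\eta\phi(x):=\int_0^\infty\gamma(y)\phi(x+\eta y)\,dy$ and $d\mu:=-\gamma'(y)\,dy$. For Lipschitz $\phi$,
$$
\Gamma_\eta\phi'(x)=\frac1\eta\int_0^\infty\big(\phi(x+\eta y)-\phi(x)\big)\,d\mu(y). \tag{5.1}
$$
By convexity, $d\mu\ge c\,dy$ on some interval $(0,y_0)$. We also use that smooth initial data give smooth solutions of (1.1) [11, Theorem 2.2].

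*(a), Step 1: the residual.* Let $q$ solve (1.1) with datum $u^*$, and put $v:=q-q^*$. Then
$$
\partial_tv+V(W)\partial_xv+qV'(W)\,\Gamma_\eta\partial_xv=O(\|v\|_\infty+\eta).
$$
By (5.1), the third term is nonnegative at a maximum of $v$ and nonpositive at a minimum. Grönwall's lemma gives $\|v\|_\infty\le C\eta$. Hence every optimizer $u$ has an $L^2$ residual of at most $C\eta$.

Let $Q(t,x)$ be a primitive on $\mathbb R$ of the solution with datum $u$, chosen constant along characteristics. Let $Q^*$ be a primitive of $q^*$ with $\partial_tQ^*+f(\partial_xQ^*)=0$. Since $\Gamma_\eta Q=Q+O(\eta)$ is a primitive of $W$, we can normalize so that
$$
|(Q-Q^*)(T,x)|\le C\eta(1+|x|). \tag{5.2}
$$
In particular, the means of $u$ and $u^*$ differ by $O(\eta)$.

*Step 2: comparison.* Let $R\in C^1$ solve $\partial_tR+f(\partial_xR)=0$, with $0\le\partial_xR\le1$ and $\operatorname{Lip}\partial_xR(t,\cdot)\le\lambda(t)$. At a global minimum of $(Q-R)(t,\cdot)$, (5.1) gives $W\ge\Gamma_\eta\partial_xR\ge\partial_xR-C\eta\lambda$. The derivative of $Q-R$ along the nonlocal characteristic through that point is therefore
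$$
\partial_xR\,\big(V(\partial_xR)-V(W)\big)\ge-C\eta\lambda.
$$
Thus, if $Q-R\to+\infty$ as $|x|\to\infty$, its minimum decreases by at most $C\eta\int_0^T\lambda$ on $[0,T]$. In the same way, if $Q-R\to-\infty$, its maximum increases by at most this amount.

*Step 3: two barriers.* Put $\varphi:=(Q-Q^*)(0,\cdot)$ and $\Phi(s):=\min_{0\le q\le1}(sq-f(q))$. For $z\in\mathbb R$, first take
$$
R(t,x)=(t+\eta)\,\Phi\Big(\frac{x-z}{t+\eta}\Big),\qquad \lambda(t)=\frac{C}{t+\eta}.
$$
The mean of $u$ lies in $(0,1)$, so $Q-R\to+\infty$. Since $0\le u\le1$, the initial minimum is at least $Q(0,z)-C\eta$. Step 2 yields
$$
Q(T,x)\ge Q(0,z)+T\Phi\big((x-z)/T\big)-C\eta L.
$$
At $x=z+Tf'(u^*(z))$, we have $Q^*(T,x)=Q^*(0,z)+T\Phi((x-z)/T)$. Together with (5.2), this gives
$$
\varphi(z)\le C\eta(L+|z|). \tag{5.3}
$$

Next, let $z\in[-1,2]$ and $\omega(s):=\sqrt{1+s^2}-1$. Take $R(0,\cdot)=Q^*(0,\cdot)+c\,\omega(\cdot-z)$. For a small fixed $c>0$, this solution stays classical up to time $T$, with $0\le\partial_xR\le1$ and $\lambda\le C$. It agrees with $Q^*$ along the local characteristic from $z$, and $Q-R\to-\infty$. By Step 2 and (5.2), there is $z'$ with
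$$
\varphi(z')\ge c\,\omega(z'-z)-C\eta.
$$
Combined with (5.3), this gives $|z'-z|\le C\sqrt{\eta L}$ and $|\varphi(z')|\le C\eta L$.

We can therefore cover $[0,1]$ by adjacent intervals whose endpoints are such points $z'$ and whose lengths are comparable to $\sqrt{\eta L}$. On each of them, the mean of $\varphi'=u-u^*$ is $O(\sqrt{\eta L})$. The Poincaré inequality in $BV$, summed over these intervals, proves (a).

*(b)* Let $p\ge\eta$ be small with $1/p\in\mathbb N$, and take the admissible control
$$
u(x)=\rho+\tfrac14Mp\sin(2\pi x/p).
$$
Its solution has the form $q=\rho+p\,w(t,x/p)$, where $w(t,\theta)$ is $1$-periodic with mean zero. With $\tau:=\eta/p\le1$, we have
$$
\partial_tw+a_1\partial_\theta w=a_2\Gamma_\tau\partial_\theta w,\qquad a_1=\frac{V(\rho+p\Gamma_\tau w)}p,\qquad a_2=-\frac{(\rho+pw)V'(\rho+p\Gamma_\tau w)}{p}\ge\frac cp.
$$
Put $\zeta:=\partial_\theta^{k+1}w$. As long as $\|\zeta\|_{L^2}$ is at most twice its initial value, the functions $\partial_\theta a_i$ are bounded in $H^k$, uniformly in $p$ and $\eta$. Leibniz' rule then gives $\partial_t\zeta+a_1\partial_\theta\zeta=a_2\Gamma_\tau\partial_\theta\zeta$, up to a term of $L^2$ norm at most $C\|\zeta\|_{L^2}$. By (5.1),
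$$
\zeta\,\Gamma_\tau\partial_\theta\zeta=\tfrac12\partial_\theta\Gamma_\tau(\zeta^2)-\frac1{2\tau}\int\big(\zeta(\theta+\tau y)-\zeta(\theta)\big)^2\,d\mu(y).
$$
By Parseval's identity and the lower bound on $\mu$, the last integral has mean at least $c\tau^2\|\zeta\|^2_{L^2}$. After integration by parts, we obtain
$$
\frac{d}{dt}\|\zeta\|_{L^2}^2\le\Big(C-c\,\frac{\eta}{p^2}\Big)\|\zeta\|_{L^2}^2 .
$$
Choose $p\in[c'\ell/2,c'\ell]$ with $c'$ small. The estimate then holds on all of $[0,T]$ and gives $\|w(T)\|_{C^k}\le C\eta^k$. The target $q_d:=S_\eta u$ satisfies $\|q_d-\rho\|_{C^k}\le Cp^{1-k}\eta^k\le\eta$. It is therefore regular, with $\|u^*-\rho\|_\infty\le\eta$, and
$$
\|u-u^*\|_{L^1(\mathbb T)}\ge Mp/(2\pi)-\eta\ge c\,\ell.
$$

It remains to show that $u$ is the only control with zero cost. For $s\ne0$,
$$
\int_0^\infty\gamma(y)\sin(sy)\,dy=\frac1s\int_0^\infty(1-\cos sy)\,d\mu\neq0.
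$$
Thus $\Gamma_\eta$ is injective on periodic functions, and any two solutions with zero cost have the same final density. The difference $D$ of suitable primitives is periodic, vanishes at time $T$, and solves
$$
\partial_tD+V(W_1)\partial_xD=-\big(V(W_1)-V(W_2)\big)q_2.
$$
By (5.1), the right-hand side is bounded by $C\eta^{-1}\|D\|_\infty$. Grönwall's lemma, applied backward in time, gives $D=0$. ∎

## 6. Open problems

For general velocities and kernels, the two bounds in Theorem 5.2 differ by a factor $\log(1/\eta)$. We expect the lower bound to give the true order. Proving this by our method would require a substitute for the solution formula behind (3.5).

For a fixed target, Theorem 4.4 gives a lower bound only along a subsequence. We do not know an explicit target whose optimizers have error comparable to $\ell(\eta)$ for all small $\eta$.

Finally, our upper bounds exclude targets with shocks or vacuum. With shocks, the local optimizer is in general not unique [6], and one would have to estimate the distance to the set of local optimizers.

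## References

1. A. Bressan and W. Shen, *On traffic flow with nonlocal flux: a relaxation representation*, Arch. Ration. Mech. Anal. 237 (2020), 1213–1236.
2. M. Cirant and A. Goffi, *Convergence rates for the vanishing viscosity approximation of Hamilton–Jacobi equations: the convex case*, preprint, 2025.
3. G. M. Coclite, J.-M. Coron, N. De Nitti, A. Keimer, and L. Pflug, *A general result on the approximation of local conservation laws by nonlocal conservation laws: the singular limit problem for exponential kernels*, arXiv:2012.13203.
4. G. M. Coclite, N. De Nitti, and K. Huang, *Singular limit for a class of nonlocal conservation laws via compensated compactness*, preprint, 2025.
5. M. Colombo, G. Crippa, E. Marconi, and L. V. Spinolo, *Nonlocal traffic models with general kernels: singular limit, entropy admissibility, and convergence rate*, Arch. Ration. Mech. Anal. 247 (2023).
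6. R. M. Colombo and V. Perrollaz, *Initial data identification in conservation laws and Hamilton–Jacobi equations*, arXiv:1903.06448.
7. J. Friedrich, M. Herty, and C. Nocita, *Control of conservation laws in the nonlocal-to-local limit*, arXiv:2510.00677.
8. K. Huang and Q. Du, *Stability of a nonlocal traffic flow model for connected vehicles*, arXiv:2007.13915.
9. F. John, *Continuous dependence on data for solutions of partial differential equations with a prescribed bound*, Comm. Pure Appl. Math. 13 (1960), 551–585.
10. A. Keimer and L. Pflug, *Existence, uniqueness and regularity results on nonlocal balance laws*, J. Differential Equations 263 (2017), 4023–4069.
11. A. Keimer and L. Pflug, *Nonlocal approximation principle for entropy solutions of scalar conservation laws*, arXiv:2605.00635.
12. A. Keimer, L. Pflug, and J. Rodestock, *Optimal control problems with nonlocal conservation laws: existence of optimizers and singular limits in approximations of local conservation laws*, arXiv:2512.17870.
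13. H. C. Thomas, *Heterogeneous ion exchange in a flowing system*, J. Amer. Chem. Soc. 66 (1944), 1664–1666.
14. G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
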